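# OPTIMAL RATES FOR A REGULARLY VARYING MEAN WITH APPLICATION TO THE ESTIMATION OF GARCH PARAMETERS

Claude

*Autonomous unpublished manuscript*

Consider a stationary GARCH process whose squared innovations have mean one and are regularly varying with index $\alpha\in(1,2)$. The Gaussian quasi maximum likelihood estimator converges to a stable law at a rate of roughly $n^{1-1/\alpha}$. We determine how far this can be improved, under standard regularity conditions and with the model held fixed as $n\to\infty$. No estimator of the intercept or of an ARCH coefficient has a faster rate for all such innovation laws, even if $\alpha$ is known. The stable limit, however, can be replaced by one with arbitrarily small finite variance, for all laws with a given $\alpha$ at once. On a class defined by bounds for the remainder in regular variation, a faster rate is possible if and only if one null sequence dominates all the bounds. For monotone bounds that do not fall abruptly we find the optimal rate. Exact adaptation to the bound is impossible, but one estimator attains all these rates in logarithmic mean over the sample size. The same results hold for the mean of a positive i.i.d. sample.

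**1. Introduction.** The question treated here arises in Gaussian quasi maximum likelihood estimation (QMLE) for GARCH processes; the precise setting is given in Section 4. Consider a stationary solution of

$$(1.1)\qquad X_t=\sigma_tZ_t,\qquad \sigma_t^2=\alpha_0+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\qquad t\in\mathbb Z,$$

with true parameter $\boldsymbol\theta_0$ and i.i.d. innovations satisfying $EZ_1=0$, $EZ_1^2=1$. Suppose that $Z_1^2$ is regularly varying with index $\alpha\in(1,2)$. Choose $a_n$ with $nP(Z_1^2>a_n)\to1$ and put $x_n=n/a_n$. Hall and Yao [17] proved, under mild further conditions, that the QMLE satisfies

$$(1.2)\qquad x_n(\hat{\boldsymbol\theta}_n-\boldsymbol\theta_0)\xrightarrow{d}\mathbf D_\alpha$$

for an $\alpha$-stable vector $\mathbf D_\alpha$. Mikosch and Straumann [23] derived (1.2) from a limit theorem for martingale transforms and so exhibited it as the counterpart of asymptotic normality.

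Normal theory has a second half. In a regular parametric model, outside a null set of parameters, no estimator improves on the rate $\sqrt n$, and the asymptotic variance has a positive lower bound; see [28], Chapter 8. We ask for the corresponding statements about (1.2). Are the slow rate and the infinite variance defects of the QMLE, or are they forced by the problem? To our knowledge this has not been settled even for the mean of an i.i.d. sample.

Earlier work approaches the question from three sides.

- Non-Gaussian criteria [1, 14, 27] give the rate $\sqrt n$. When $EZ_1^4=\infty$ they determine $\alpha_0,\dots,\alpha_p$ at this rate only up to a common factor. That factor is needed for variance forecasts and for the persistence $\sum_{i\ge1}\alpha_i+\sum_j\beta_j$.
- Peng [26] and Johansson [20] beat the sample mean by extrapolating the tail, under second order conditions. J. B. Hill [19] obtains fast rates for a trimmed QMLE, provided the trimming is matched to the innovation law so that its bias is negligible.
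- Minimax lower bounds are known for tail parameters [13, 16, 25] and for the mean over moment classes [12]. There the least favorable law changes with $n$, whereas (1.2) concerns a fixed law. The difference matters; cf. [7]. Over $\{E|Y|^\alpha\le1\}$ the minimax error has order $n^{1/\alpha-1}$, yet by the Marcinkiewicz–Zygmund law the sample mean does better at every fixed law in that class.

We have two aims. *First*, we answer the question when regular variation is the only information about the tail. Replacing the $k$ largest squared residuals by a multiple of the next one leads to a limit with finite variance, of order $k^{1-2/\alpha}$. Hence the asymptotic variance has no positive lower bound. But the value zero is not attained. An estimator of one of $\alpha_0,\dots,\alpha_p$ which beats the rate $x_n$ whenever the tail is exactly Pareto fails even to attain that rate at some other law. This obstruction is as thin as it can be: one estimator beats the rate at every law, outside a set of sample sizes which depends on the law and can be made arbitrarily sparse on the logarithmic scale.

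*Second*, we determine what information on the remainder in regular variation is worth. For classes defined by remainder bounds, a common rate of decay is necessary and sufficient for beating $x_n$. For each monotone bound that does not fall abruptly we find the optimal rate. No estimator attains two essentially different ones among these rates along the full sequence of sample sizes. Nevertheless one estimator, free of tuning constants, attains all of them in logarithmic mean.

The GARCH results are collected in Theorem 4.1. They rest on results of Section 3 about a mean whose summands are observed with small relative errors. Section 2 provides the tools. All statements are asymptotic at a fixed law, and the boundary cases $\alpha=1,2$ are not treated.

**2. Preliminaries.** Throughout, $\alpha\in(1,2)$, $\gamma=1/\alpha$ and $\kappa=1/(1-\gamma)$. The letter $c$ stands for positive constants that do not depend on $n$ or on running indices.

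*Regular variation and its remainder.* Let $F$ be a distribution function on $(0,\infty)$ with quantile function $F^\leftarrow$, and put $V(s)=\log F^\leftarrow(1-e^{-s})$ for $s>0$. If $\eta$ is standard exponential, then $e^{V(\eta)}$ has law $F$. The *remainder* of $F$ is the sequence

$$(2.1)\qquad r_j=\sup_{0\le t\le1}|V(j+t)-V(j)-\gamma t|,\qquad j\ge1 .$$

It is unaffected by a change of scale. By the inversion and uniform convergence theorems [3], $F$ is regularly varying with index $\alpha$ if and only if $r_j\to0$. We then write $F\in\mathcal F_\alpha$, denote the mean by $\mu$, and set $a_u=e^{V(\log u)}$ and $x_n=n/a_n$.

We say that $F$ has a *Pareto tail* if $1-F(y)=cy^{-\alpha}$ for all large $y$. In that case $r_j=0$ eventually. If $1-F(y)=cy^{-\alpha}(1+O(y^{-\alpha\rho}))$, then $r_j=O(e^{-\rho j})$.

Let $F\in\mathcal F_\alpha$ and $\bar r(s)=\sup_{j\ge\lfloor s\rfloor}r_j$. Adding up (2.1) gives

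$$(2.2)\qquad |V(s+t)-V(s)-\gamma t|\le(t+3)\,\bar r(s),\qquad s\ge1,\ t\ge0 .$$

In particular, for every $\epsilon>0$ the left-hand side is at most $c_\epsilon+\epsilon t$ (Potter's bound). Define

$$R(s)=\int_0^\infty e^{V(s+t)-V(s)-t}\,dt .$$

This function is bounded on $[1,\infty)$. By (2.2) and the monotonicity of $V$,

$$(2.3)\qquad R(s)=\kappa+O(\bar r(s))\ \text{ as }s\to\infty,\qquad e^{-s}R(s)\ \text{ is nonincreasing}.$$

*Order statistics.* Let $Y_t=e^{V(\eta_t)}$, $t=1,\dots,n$, with i.i.d. standard exponential $\eta_t$. Write $\eta_{(1)}\ge\dots\ge\eta_{(n)}$ and $Y_{(i)}=e^{V(\eta_{(i)})}$. Given $\eta_{(k+1)},\dots,\eta_{(n)}$, the $k$ excesses over $\eta_{(k+1)}$ form an ordered standard exponential sample.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Then $(\eta_{(i)})_{i\le n}$ has the law of $(\log(\Gamma_{n+1}/\Gamma_i))_{i\le n}$. Hence $\eta_{(1)}=\log n+O_P(1)$ and, by the law of the iterated logarithm,

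$$(2.4)\qquad \max_{1\le m<n}m^{1/3}\,|\eta_{(m+1)}-\log(n/m)|=O_P(1).$$

*Stable limits.* For the sample mean $\bar Y_n$ and every fixed $k$,

$$(2.5)\qquad \big(x_n(\bar Y_n-\mu),\,Y_{(1)}/a_n,\dots,Y_{(k)}/a_n\big)\xrightarrow{d}\big(W_0,\Gamma_1^{-\gamma},\dots,\Gamma_k^{-\gamma}\big),$$

where $W_0=\lim_m(\sum_{i\le m}\Gamma_i^{-\gamma}-\kappa m^{1-\gamma})$ exists a.s. and is $\alpha$-stable; see [21, 9]. The sequence $x_n(\bar Y_n-\mu)$ is uniformly integrable [10]. Our limits will be the variables

$$W_k=W_0-\sum_{i\le k}\Gamma_i^{-\gamma}+k\kappa\,\Gamma_{k+1}^{-\gamma}.$$

LEMMA 2.1. *We have $W_k=E(W_0\mid\Gamma_{k+1},\Gamma_{k+2},\dots)$. For $k\ge1$, $EW_k=0$ and*

$$(2.6)\qquad EW_k^2=\frac{\alpha}{(\alpha-1)^2(2-\alpha)}\,\frac{\Gamma(k+1-2/\alpha)}{\Gamma(k)}=O(k^{1-2/\alpha}).$$

PROOF. Given the later points, $\Gamma_1,\dots,\Gamma_k$ form an ordered uniform sample on $(0,\Gamma_{k+1})$. This gives the first claim. By the law of the iterated logarithm and since $\gamma>1/2$, $W_k\to0$ a.s. Thus $W_k$ is the sum over $j>k$ of the reversed martingale differences

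$$W_{j-1}-W_j=\kappa\,\Gamma_{j+1}^{-\gamma}\big[(j-\gamma)B_j^{-\gamma}-j\big],\qquad B_j=\Gamma_j/\Gamma_{j+1}.$$

Here $B_j$ is independent of $\Gamma_{j+1}$, and $EB_j^{-s}=j/(j-s)$ for $s<j$. For $j\ge2$ the second moment of the difference is therefore

$$\kappa^2\gamma^2\frac{\Gamma(j-2\gamma)}{\Gamma(j)}=\frac{\kappa^2\gamma^2}{2\gamma-1}\Big[\frac{\Gamma(j-2\gamma)}{\Gamma(j-1)}-\frac{\Gamma(j+1-2\gamma)}{\Gamma(j)}\Big].$$

Summation over $j>k$ yields (2.6). □

*A reversed martingale.* The finite sample version of $W_k$ is

$$M_{n,k}=E(\bar Y_n\mid\eta_{(k+1)},\dots,\eta_{(n)})=\frac1n\Big(\sum_{i>k}Y_{(i)}+kR(\eta_{(k+1)})Y_{(k+1)}\Big),\qquad0\le k<n .$$

We also write $R_m=\sum_{i\le m}Y_{(i)}/(mY_{(m+1)})$.

LEMMA 2.2. *Let $F\in\mathcal F_\alpha$.*

(a) *For fixed $k$, $(x_n(M_{n,k}-\mu),Y_{(k+1)}/a_n)\xrightarrow{d}(W_k,\Gamma_{k+1}^{-\gamma})$.*

(b) *For fixed $k\ge0$ and $y>0$, $\limsup_nP(x_n\max_{k\le l<n}|M_{n,l}-\mu|>y)\le E|W_k|/y$.*

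(c) *If $k=k_n\to\infty$ and $k/n\to0$, then $M_{n,k}-\mu=O_P(\sqrt k\,a_{n/k}/n)$.*

(d) *If $m_n=o(n)$, then $\max_{m\le m_n}m^{(1-\gamma)/2}|R_m-R(\eta_{(m+1)})|=O_P(1)$.*

PROOF. Part (a) follows from (2.3) and (2.5). The variables $x_n(M_{n,k}-\mu)$ are conditional expectations of a uniformly integrable family, so their first absolute moments converge. Doob's inequality then gives (b).

For (c), condition on $\eta_{(k+1)}=s$. Put $u=e^{-s}$ and $\mu_s=E(Y_1\mid\eta_1<s)\le e^{V(s)}$. Since $\mu=(1-u)\mu_s+uR(s)e^{V(s)}$,

$$n(M_{n,k}-\mu)=\sum_{i>k+1}(Y_{(i)}-\mu_s)+(k-nu)\big(R(s)e^{V(s)}-\mu_s\big)+e^{V(s)}-\mu_s .$$

The first term is conditionally centered. For $s\ge1$ its conditional variance is at most $cn\int_0^se^{2V(t)-t}dt\le cnu\,e^{2V(s)}$, by Potter's bound and because $2\gamma>1$. Moreover $nu=k+O_P(\sqrt k)$ and $Y_{(k+1)}=O_P(a_{n/k})$. This proves (c).

For (d), note that

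$$R_m-R(\eta_{(m+1)})=x_n(M_{n,0}-M_{n,m})\,\frac{a_n}{mY_{(m+1)}} .$$

The first factor is $O_P(1)$ uniformly in $m$, by (b). By (2.4) and Potter's bound, $a_n/Y_{(m+1)}\le O_P(1)\,m^{(1+\gamma)/2}$ uniformly in $m\le m_n$. □

**3. Optimal estimation of a regularly varying mean.** In a time series model the noise is seen only through residuals. We therefore allow small errors in the data.

3.1. *Basic assumptions.*

A.1. $Y_1,\dots,Y_n$ are i.i.d. with law $F\in\mathcal F_\alpha$, for some $\alpha\in(1,2)$.

A.2. The data are positive variables $\hat Y_1,\dots,\hat Y_n$, which may depend on $n$, with $|\log(\hat Y_t/Y_t)|\le U_nn^{-1/2}\xi_t$. Here $U_n=O_P(1)$, the $\xi_t\ge0$ have a common law with all moments finite, and $\xi_t$ is independent of $Y_t$ for each $t$.

Exact observation, $\hat Y_t=Y_t$, is a special case. Under A.2,

$$(3.1)\qquad \delta_n:=\max_{t\le n}|\log(\hat Y_t/Y_t)|=O_P(n^{-1/2+\epsilon})\quad\text{for every }\epsilon>0,$$

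and $|\log(\hat Y_{(i)}/Y_{(i)})|\le\delta_n$ for all $i$.

A *gauge* is a positive nonincreasing sequence $g_j\to0$ with $\inf_jg_{j+1}/g_j>0$. Every nonnegative null sequence $b$ lies below a gauge: take $g_0=1+\sup b$ and $g_j=\max(\sup_{i\ge j}b_i,\,g_{j-1}/2)$. Given a gauge, define

$$(3.2)\qquad \ell_n=\min\{j\ge1:ne^{-j}g_j^2\le1\},\qquad k_n=\lceil ne^{-\ell_n}\rceil,\qquad v_n=\sqrt{k_n}\,a_{n/k_n}/n .$$

Minimality of $\ell_n$ gives $k_n\asymp g_{\ell_n}^{-2}\to\infty$. Since $g$ decays at most exponentially, $\ell_n\ge c\log n$ for large $n$. Together with Potter's bound this gives, for large $n$,

$$(3.3)\qquad k_n\le n^{1-c},\qquad v_n\asymp g_{\ell_n}e^{V(\ell_n)-\ell_n},\qquad n^{-1/2+c}\le v_n=o(1/x_n).$$

For example, if $g_j=e^{-\rho j}$ and $r_j=O(g_j)$, then $v_n\asymp n^{-(1+\rho-\gamma)/(1+2\rho)}$.

We need two ways of measuring sets of sample sizes. The *upper logarithmic mean* of numbers $p_n\in[0,1]$ is

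$$\mathrm L(p_n)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{p_n}n .$$

For a nondecreasing sequence $\omega_n\to\infty$, a set $B\subset\mathbb N$ is *$\omega$-sparse* if $B\cap[1,n]$ is covered by $o(\omega_n)$ of the intervals $[e^j,e^{j+1})$.

3.2. *The estimators.* They need only be defined for large $n$. Let $\hat R_m$ be $R_m$ computed from the data, and put

$$T_n(k,\lambda)=\frac1n\Big(\sum_{i>k}\hat Y_{(i)}+k\lambda\hat Y_{(k+1)}\Big).$$

(I) For fixed $k\ge1$, let $T_n^{(k)}=T_n(k,\hat R_{\lfloor\sqrt n\rfloor})$.

(II) Given $\omega$, put $j=\lfloor\log n\rfloor$ and $i=i_j=\lfloor\min(j/4,\ \omega_{\lceil e^j\rceil}^{1/4})\rfloor$. Let $\hat\lambda_n$ and $\hat\lambda_n+\hat d_n$ be the minimum and the maximum of $\hat R_m$ over $e^i\le m\le ne^{-i}$. Set $\hat k_n=\lfloor(\hat d_n+1/i)^{-1/2}\rfloor$ and $T_n^\omega=T_n(\hat k_n,\hat\lambda_n)$.

(III) Given a gauge, let $\hat\gamma_n=k_n^{-1}\sum_{i\le k_n}\log(\hat Y_{(i)}/\hat Y_{(k_n+1)})$ be B. M. Hill's estimator [18]. Set $T_n^g=T_n(k_n,1/(1-\hat\gamma_n))$, with the second argument replaced by 1 if $\hat\gamma_n\ge1$.

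(IV) Let $\psi(u)=\log u/(1+\log u)$ for $0<u<1/e$, and $\psi(u)=0$ otherwise. For integers $j\ge j_n:=\lceil\log\log n\rceil$ put

$$\hat A_j=\frac1n\sum_t(\log\hat Y_t-j)_+,\qquad \hat C_j=\frac1n\sum_t\min(\hat Y_t,e^j),$$

$$\hat\mu_j=\hat C_j+e^j\hat A_j\,\psi\Big(\frac{\hat A_{j+1}}{\hat A_j}\Big),\qquad z_j=\min\Big\{(n\hat A_j)^{1/2},\ \frac{|\hat\mu_{j+1}-\hat\mu_j|}{e^j(\hat A_j/n)^{1/2}}\Big\},$$

where $0/0=0$. Let $\hat\jmath$ be the smallest minimizer over $j\ge j_n$ of

$$(3.4)\qquad j+\max_{i\ge j}\frac{z_i}{1+i-j},$$

and set $T_n^*=\hat\mu_{\hat\jmath}$.

None of these estimators uses $\alpha$. The estimator (III) is Peng's [26]. Inference from a fixed number of extremes, as in (I), has been advocated by Müller and Wang [24]. The rule (3.4) is a variant of Lepski's method [22]. Its tolerance grows with the distance from the candidate $j$, not with $n$.

3.3. *Main results.*

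THEOREM 3.1. *Assume A.1 and A.2.*

(a) *For every $k\ge1$, $\big(x_n(T_n^{(k)}-\mu),\ \hat Y_{(k+1)}/a_n\big)\xrightarrow{d}(W_k,\Gamma_{k+1}^{-\gamma})$.*

(b) *For every nondecreasing $\omega_n\to\infty$ there is an $\omega$-sparse set $B$, depending on $F$, such that $x_n(T_n^\omega-\mu)\xrightarrow{P}0$ as $n\to\infty$ outside $B$.*

(c) *If $g$ is a gauge and $r_j=O(g_j)$, then $T_n^g-\mu=O_P(v_n)$.*

(d) *For every gauge $g$ with $r_j=O(g_j)$, we have $T_n^*-\mu=O_P(v_n\log^2n)$ and*

$$\lim_{K\to\infty}\mathrm L\big(P(|T_n^*-\mu|>Kv_n)\big)=0 .$$

The next theorem contains the lower bounds. We say that a sequence of nonnegative random variables *explodes* if it tends to infinity in probability along a subsequence.

THEOREM 3.2. *Fix $\alpha\in(1,2)$ and let $T_n=T_n(Y_1,\dots,Y_n)$ be arbitrary estimators.*

(a) *Suppose that $x_n(T_n-\mu)\xrightarrow{P}0$ for every $F\in\mathcal F_\alpha$ with a Pareto tail. Then there is a positive null sequence $b^*$ with the following property. For every infinite $\mathcal J\subset\mathbb N$ there is an $F\in\mathcal F_\alpha$ such that $1-F(y)\sim cy^{-\alpha}$, $r_j\le b_j^*1_{\mathcal J}(j)$ for large $j$, and $x_n|T_n-\mu|$ explodes.*

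(b) *Let $g$ be a gauge and suppose that $T_n-\mu=o_P(v_n)$ for every $F\in\mathcal F_\alpha$ with a Pareto tail. Then $|T_n-\mu|/v_n$ explodes for some $F$ with $r_j=O(g_j)$.*

(c) *For every gauge $g$ there are $c>0$ and $F$ with $r_j=O(g_j)$ such that $\mathrm L(P(|T_n-\mu|>cv_n))>0$.*

Let $\mathcal B$ be a nonempty family of nonnegative null sequences. Write $\mathcal F_\alpha(\mathcal B)$ for the set of laws with $r_j=O(b_j)$ for some $b\in\mathcal B$. Call $\mathcal B$ *dominated* if there is one null sequence $b^*$ such that $b_j=O(b_j^*)$ for every $b\in\mathcal B$.

COROLLARY 3.3. *An estimator with $x_n(T_n-\mu)\xrightarrow{P}0$ for all $F\in\mathcal F_\alpha(\mathcal B)$ exists if and only if $\mathcal B$ is dominated. In particular, none exists for the whole class $\mathcal F_\alpha$.*

PROOF. If $\mathcal B$ is dominated, take a gauge $g\ge b^*$ and apply Theorem 3.1(c) and (3.3).

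Conversely, suppose such an estimator exists. The class contains all laws with a Pareto tail, so Theorem 3.2(a) applies. It forces the set $\{j:b_j\ge b_j^*\}$ to be finite for each $b\in\mathcal B$.

Finally, the family of all null sequences is not dominated. □

REMARK 3.4. By Theorem 3.2(b), no estimator attains $v_n$ both on the class with $g_j=e^{-\rho j}$ and on the class with a different exponent. Thus adaptation has a price even when the law is held fixed. In minimax estimation of the tail index the price is a power of $\log\log n$ [5, 8]. Theorems 3.1(d) and 3.2(c) show that here, at a fixed law, it vanishes in logarithmic mean.

3.4. *Proof of Theorem 3.1.* For any $k$ and $\lambda\ge0$, random or not,

$$(3.5)\qquad T_n(k,\lambda)=e^{\vartheta}\Big\{M_{n,k}+\frac knY_{(k+1)}\big(\lambda-R(\eta_{(k+1)})\big)\Big\},\qquad|\vartheta|\le\delta_n .$$

By (3.1) and (3.3), $\delta_n$ is $o_P(1/x_n)$ and $o_P(v_n)$. So in (a)–(c) it suffices to treat the expression in braces. Note also that $|\log(\hat R_m/R_m)|\le2\delta_n$.

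(a) By Lemma 2.2(d) and (2.3), both $\hat R_{\lfloor\sqrt n\rfloor}$ and $R(\eta_{(k+1)})$ tend to $\kappa$ in probability. Now apply Lemma 2.2(a).

(b) Lemma 2.2(d) gives

$$(3.6)\qquad \hat R_m=R(\eta_{(m+1)})+o_P(1/i)\quad\text{uniformly for }e^i\le m\le ne^{-i}.$$

Hence $\hat d_n\to0$ and $\hat k_n\to\infty$ in probability. Lemmas 2.1 and 2.2(b) then show that $x_n(M_{n,\hat k_n}-\mu)\to0$ in probability. Since $Y_{(1)}=O_P(a_n)$, it remains to prove

$$(3.7)\qquad \hat k_n\,|\hat\lambda_n-R(\eta_{(\hat k_n+1)})|\xrightarrow{P}0$$

outside a sparse set.

By (2.4), the points $\eta_{(m+1)}$ occurring in (3.6) run from $i+o_P(1)$ to $\log n-i+o_P(1)$. Their largest gap is $O_P(e^{-i/3})$. For $s'\le s\le s''$, (2.3) gives

$$e^{s-s''}R(s'')\le R(s)\le e^{s-s'}R(s').$$

Therefore all values of $R$ on $[i+1,j-i-1]$ lie within $o_P(1/i)$ of the interval $[\hat\lambda_n,\hat\lambda_n+\hat d_n]$.

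Let $f_i(u)$ be the oscillation of $R$ on $[i+1,u]$. Call $j$ *bad* if

$$f_i(j+i)>f_i(j-i-1)+1/i,\qquad i=i_j,$$

and let $B$ consist of those $n$ for which $\lfloor\log n\rfloor$ is bad. As $\hat k_n\le\sqrt i$, the point $\eta_{(\hat k_n+1)}$ lies in $[i+1,j+i]$ with probability tending to one. For $n\notin B$ it follows that, with probability tending to one,

$$|\hat\lambda_n-R(\eta_{(\hat k_n+1)})|\le\hat d_n+2/i .$$

The left-hand side of (3.7) is then at most $2(\hat d_n+1/i)^{1/2}$, which proves (3.7).

We count the bad integers. For fixed $i$, the function $f_i$ is nondecreasing and bounded by a constant independent of $i$. Within a residue class modulo $2i+1$ the intervals $(j-i-1,j+i]$ are disjoint. So at most $ci(2i+1)$ bad integers $j$ have $i_j=i$. The number of bad $j\le\log n$ is therefore $O(\omega_n^{3/4})$.

(c) Write $k=k_n$. By (2.4), $\eta_{(k+1)}=\ell_n+o_P(1)$, and so $\bar r(\eta_{(k+1)})=O_P(g_{\ell_n-1})=O_P(k^{-1/2})$. The excesses over $\eta_{(k+1)}$ form an exponential sample. Hence (2.2), (3.1) and (3.3) give $\hat\gamma_n-\gamma=O_P(k^{-1/2})$.

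By (2.3), the second term in the braces of (3.5) is then $O_P(v_n)$. Lemma 2.2(c) handles the first.

(d) The idea is that (3.4) selects too low a threshold only if the ideal threshold has just risen steeply. A monotone sequence of logarithmic growth can rarely do that. We take $n$ large throughout.

*Step 1: the bias.* Let $A_j=E(\log Y_1-j)_+$ and $C_j=E\min(Y_1,e^j)$, and put

$$\mu_j=C_j+e^jA_j\psi(A_{j+1}/A_j),\qquad s_j=e^j(A_j/n)^{1/2},\qquad \zeta_j=|\mu_{j+1}-\mu_j|/s_j .$$

Note that $\mu_j$ does not depend on $n$, so $\zeta_j$ is proportional to $\sqrt n$.

Set $\tau=\tau_j=-\log(1-F(e^j))$. Then $V(\tau)\le j<V(\tau+t)$ for $t>0$. So (2.2) gives $|V(\tau+t)-j-\gamma t|\le(t+6)\bar r(\tau)$. Integration against $e^{-\tau-t}dt$ yields

$$A_j=e^{-\tau}\big(\gamma+O(\bar r(\tau))\big),\qquad A_{j+1}=e^{-\tau}\big(\gamma e^{-\alpha}+O(\bar r(\tau))\big),$$

$$\mu-C_j=e^{j-\tau}\big(\gamma\kappa+O(\bar r(\tau))\big).$$

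Thus $A_{j+1}/A_j\to e^{-\alpha}$ and $s_{j+1}/s_j\to e^{1-\alpha/2}>1$. Since $\psi(e^{-\alpha})=\kappa$,

$$(3.8)\qquad |\mu_j-\mu|\le ce^jA_j\,\bar r(\tau_j),\qquad\zeta_j\le c(nA_j)^{1/2}\,\bar r(\tau_j).$$

Let $m=\lceil V(\ell_n)\rceil$. Then $j_n\le m\le\log n$ and $\ell_n\le\tau_m\le\ell_n+c$. Hence $nA_m\asymp k_n$ and $s_m\asymp v_n$. By (3.8) there is a constant $c_1$ such that, for $n\ge n_0$,

$$(3.9)\qquad |\mu_j-\mu|\le c_1v_n\quad\text{and}\quad\zeta_j\le c_1\qquad\text{for all }j\ge m .$$

Let $L_n$ be the least $j\ge j_n$ such that $\zeta_i\le c_1$ for all $i\ge j$, and put $L_n=0$ for $n<n_0$. Then $L_n\le m\le\log n$ for $n\ge n_0$, and $L_n$ is nondecreasing in $n$.

*Step 2: the noise.* Put $w_j=1+|j-L_n|$. We claim that

$$\Xi_n:=\sup_{j\ge j_n}\ w_j^{-1}(n/A_j)^{1/2}\big(|\hat A_j-A_j|+e^{-j}|\hat C_j-C_j|\big)=O_P(1).$$

By Karamata's theorem, $E(\log Y_1-j)_+^2$ and $e^{-2j}E\min(Y_1,e^j)^2$ are at most $cA_j$. For exact data this gives $E\Xi_n^2\le c\sum_jw_j^{-2}\le c$.

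On $\{\delta_n\le1\}$, the errors in the data change $\hat A_j$ by at most $U_nn^{-1/2}H_j$, where $H_j=n^{-1}\sum_t\xi_t1\{Y_t>e^{j-1}\}$. By independence,

$$E\sum_jA_j^{-1/2}H_j\le c\sum_jA_j^{1/2}<\infty .$$

The errors change $\hat C_j$ by at most $cU_nn^{-3/2}\sum_t\xi_tY_t=O_P(n^{-1/2})$, and $e^{-j}A_j^{-1/2}$ is bounded. This proves the claim.

Fix $K\ge1$ and work on $\{\Xi_n\le K\}$. Put $\epsilon_j=Kw_j(nA_j)^{-1/2}$ and let $\epsilon_0>0$ be a small constant. If $\epsilon_j\le\epsilon_0$, then $\hat A_j/A_j\in[1/2,2]$, and the smoothness of $\psi$ near $e^{-\alpha}$ gives

$$(3.10)\qquad |\hat\mu_j-\mu_j|+|\hat\mu_{j+1}-\mu_{j+1}|\le cKw_js_j .$$

Since $\zeta_j\le c(nA_j)^{1/2}$, this implies

$$(3.11)\qquad z_j\le c(\zeta_j+Kw_j),\qquad\zeta_j\le c(z_j+Kw_j).$$

If $\epsilon_j>\epsilon_0$, then both $nA_j$ and $n\hat A_j$ are at most $cK^2w_j^2$. So (3.11) holds in this case too.

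*Step 3: the selected threshold.* By (3.11), the value of (3.4) at $j=L_n$ is at most $L_n+cK$. With $D=(L_n-\hat\jmath)_+$ we obtain

$$\hat\jmath\le L_n+cK,\qquad z_i\le(D+cK)(1+i-\hat\jmath)\quad\text{for }i\ge\hat\jmath .$$

Use (3.11) for $\hat\jmath\le i<L_n$ and the definition of $L_n$ for $i\ge L_n$. This gives

$$(3.12)\qquad \zeta_i\le c_2K\max(D,1)^2\qquad\text{for all }i\ge\hat\jmath .$$

We have $nA_{L_n}\ge nA_m\to\infty$, and $A_j$ decreases geometrically. So for large $n$, (3.10) applies to every $j\le L_n+cK$. Since $s_j$ increases geometrically, it follows that $|\hat\mu_{\hat\jmath}-\mu_{\hat\jmath}|\le c_Ks_{L_n}\le c_Kv_n$, with constants depending on $K$.

By (3.9), $|\mu_{\hat\jmath}-\mu|\le c_1v_n+\sum_{\hat\jmath\le i<m}\zeta_is_i$. Together with (3.12),

$$(3.13)\qquad |T_n^*-\mu|\le c_K\max(D,1)^2\,v_n .$$

*Step 4: large values of $D$ are rare.* Let $D_n$ be the largest integer $d\ge1$ with $L_n-L_{\lfloor n/d^5\rfloor}\ge d$, and put $D_n=1$ if there is none. This sequence is deterministic, and $D_n\le\log n$.

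Suppose that $D\ge(c_2K/c_1)^2$. Then (3.12) shows that at sample size $\lfloor n/D^5\rfloor$ we have $\zeta_i\le c_1$ for all $i\ge\hat\jmath$. Hence $L_{\lfloor n/D^5\rfloor}\le\hat\jmath=L_n-D$, and so $D\le D_n$. Thus (3.13) gives

$$T_n^*-\mu=O_P(D_n^2v_n).$$

It remains to show that $\mathrm L(1\{D_n\ge2^{i_0}\})\to0$ as $i_0\to\infty$. Put $\lambda(s)=L_{\lfloor e^s\rfloor}$. If $2^i\le D_n<2^{i+1}$, then

$$\lambda(s)-\lambda(s-5i-5)\ge2^i\qquad\text{for }\log n\le s<\log(n+1).$$

Since $\lambda$ is nondecreasing and $0\le\lambda(S)\le S$,

$$\int_0^S\big(\lambda(s)-\lambda(s-5i-5)\big)\,ds\le(5i+5)S .$$

By Markov's inequality, $\mathrm L(1\{D_n\ge2^{i_0}\})\le\sum_{i\ge i_0}(5i+5)2^{-i}$, which tends to zero. □

3.5. *Proof of Theorem 3.2.* We combine Le Cam's two-point method with a construction that glues perturbations at separated scales. Such constructions were used for density estimation by Devroye [11] and Birgé [4].

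Fix $F_0$ with a Pareto tail, say $V_0(s)=V_0(j_0)+\gamma(s-j_0)$ for $s\ge j_0$. Fix a smooth function $\phi\ge0$, not identically zero, supported in $[0,1]$ and with $|\phi'|\le1/4$. For $\varepsilon=(\varepsilon_j)_{j\ge j_0}$ with entries in $[0,1]$, let $F_\varepsilon$ be the law given by

$$V_\varepsilon(s)=V_0(s)-\sum_j\varepsilon_j\phi(s-j),$$

and let $\mu_\varepsilon$ be its mean.

The remainder of $F_\varepsilon$ satisfies $r_j\le\varepsilon_j$ for $j\ge j_0$. If $\varepsilon_j\to0$, its tail is asymptotic to that of $F_0$. If $\varepsilon$ has finite support, the two tails agree eventually. As $V_\varepsilon\le V_0$, it suffices to prove the theorem with the sequences $a_n$ and $v_n$ that belong to $F_0$.

Raise one entry $\varepsilon_j$ from 0 to $d$. The mean $\int e^{V_\varepsilon(s)-s}ds$ then decreases by at least

$$(3.14)\qquad c_0\,d\,e^{V_0(j)-j},$$

where $c_0>0$ depends only on $\phi$. The likelihood ratio of the new law to the old one equals 1 outside a set of probability at most $e^{-j}$. On that set its values are $e^{-d\phi/\gamma}/(1-d\phi'/\gamma)=1+O(d)$. So its second moment is at most $1+cd^2e^{-j}$.

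Let $P_\varepsilon^n$ denote the law of the data. We use only the following two properties, in which $\rho_J\to0$ is a fixed sequence and $A$ is any event.

B.1. If $\varepsilon_j=\varepsilon_j'$ for $j<J$, then $|P_{\varepsilon'}^n(A)-P_\varepsilon^n(A)|\le ne^{-J}+\rho_J$.

B.2. If $\varepsilon'$ arises from $\varepsilon$ by raising $\varepsilon_j$ from 0 to $d$, then $P_{\varepsilon'}^n(A)^2\le\exp(cnd^2e^{-j})\,(P_\varepsilon^n(A)+\rho_j)$.

For i.i.d. data they hold with $\rho_J=0$, by coupling and by the Cauchy–Schwarz inequality.

In (a) put $w_n=a_n/n$, and in (b) put $w_n=v_n$. Say that $\varepsilon$ *fails at level $l$* if

$$P_\varepsilon^n(|T_n-\mu_\varepsilon|>l\,w_n)>1-1/l\qquad\text{for some }n\ge l .$$

*Failure persists.* If $\varepsilon'$ agrees with $\varepsilon$ below $J$, then $|\mu_{\varepsilon'}-\mu_\varepsilon|\le\int_J^\infty e^{V_0(s)-s}ds$, which tends to zero. Both inequalities defining failure are strict. So by B.1, if $\varepsilon$ fails at level $l$ and $J$ is large enough, then every such $\varepsilon'$ fails at level $l$.

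*Failure can be produced.* Fix $l$ and a finitely supported $\varepsilon$. Let $(n,j,d)$ run through a sequence with $n,j\to\infty$ and

$$(3.15)\qquad nd^2e^{-j}=O(1),\qquad c_0\,d\,e^{V_0(j)-j}\ge(l+1)w_n .$$

Let $\varepsilon'$ arise by raising $\varepsilon_j$ to $d$. By hypothesis, $P_\varepsilon^n(|T_n-\mu_\varepsilon|\ge w_n)\to0$. By B.2, the probability of the same event under $P_{\varepsilon'}^n$ tends to zero. In view of (3.14), $\varepsilon'$ eventually fails at level $l$.

(a) Conditions (3.15) hold with $d=1/l$ and $n=\lceil\lambda_le^j\rceil$, where $c_0\lambda_l^{1-\gamma}=l(l+1)$. Indeed, $e^{V_0(j)-j}=(ne^{-j})^{1-\gamma}a_n/n$.

Enumerate the finitely supported sequences with rational entries. Choose $N_1<N_2<\cdots$ as follows. For $j\ge N_l$, each of the first $l$ sequences has $j$th entry zero, and raising that entry to $1/l$ produces failure at level $l$. Put $b_j^*=1/l$ for $N_l\le j<N_{l+1}$, and $b_j^*=1$ for $j<N_1$.

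Given $\mathcal J$, start from $\varepsilon=0$. Successively raise entries $\varepsilon_j$, $j\in\mathcal J$, to $b_j^*$. At the $i$th step choose $j$ so large that all earlier failures persist, and so large that $1/b_j^*$ exceeds both $i$ and the index of the current sequence in the enumeration. The limiting sequence fails at arbitrarily high levels. This proves (a).

(b) Take $j=\ell_n-m$ and $d=g_j$, with $m$ fixed. Since $g$ is a gauge, $nd^2e^{-j}=O(1)$. By (3.3),

$$d\,e^{V_0(j)-j}\ge ce^{(1-\gamma)m}v_n,$$

with $c$ independent of $m$. So (3.15) holds if $m=m(l)$ is large. We may therefore produce failure at levels $1,2,\dots$ in turn, each time preserving the earlier failures. The resulting sequence has $\varepsilon_j\le g_j$.

(c) Assume, as we may, that $g_{j_0}\le1$. Let the $\varepsilon_j$ be independent, equal to 0 or $g_j$ with probability $1/2$ each. Given a large $n$, condition on all entries except the one at $j=\ell_n$. By (3.3) and (3.14), the two remaining candidates have means more than $2c_3v_n$ apart, for some $c_3>0$.

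Apply B.2, with $ng_j^2e^{-j}\le1$, to the event that $T_n$ is closer to the smaller mean. If this event has sufficiently small probability when $\varepsilon_j=0$, then it has probability at most $1/2$ when $\varepsilon_j=g_j$. Hence the average over $\varepsilon$ of $P_\varepsilon^n(|T_n-\mu_\varepsilon|>c_3v_n)$ is bounded away from zero for large $n$. The reverse Fatou lemma, applied to the logarithmic means, gives an $\varepsilon$ as required. □

**4. Optimal estimation for GARCH processes with heavy-tailed innovations.** We now transfer the results to the model (1.1), with $p,q\ge1$. The common scale of $\alpha_0,\dots,\alpha_p$ takes the role of the mean.

4.1. *The models and the estimators.* Write $\boldsymbol\theta=(\alpha_0,\dots,\alpha_p,\beta_1,\dots,\beta_q)^T$ and mark the coordinates of $\boldsymbol\theta_0$ by a circle. As in [2, 23], the parameter set is

$$(4.1)\qquad \Theta=\{\boldsymbol\theta:\ \underline c\le\alpha_i,\beta_j\le\bar c,\ \ \beta_1+\dots+\beta_q\le\bar\beta\},$$

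where $0<\underline c<\bar c$ and $q\underline c<\bar\beta<1$. We also assume $(p+q)\underline c<1$, so that $\Theta$ contains stationary models for every innovation law.

Let $\mathcal M_\alpha$ be the class of stationary models (1.1) in which $EZ_1=0$, $EZ_1^2=1$, the law of $Z_1^2$ belongs to $\mathcal F_\alpha$, and the following conditions hold.

C.1. $P(|Z_1|\le t)=o(t^\nu)$ as $t\downarrow0$, for some $\nu>0$.

C.2. $\boldsymbol\theta_0$ is an interior point of $\Theta$.

C.3. The polynomials $\sum_{i\ge1}\alpha_i^\circ z^i$ and $1-\sum_j\beta_j^\circ z^j$ are coprime.

These are the hypotheses of Theorem 4.4 in [23], without its density assumption. The quantities $r_j$, $x_n$ and $v_n$ now refer to the law of $Z_1^2$.

Define $\psi_j(\boldsymbol\theta)$ by $\sum_{j\ge1}\psi_jz^j=\sum_{i\ge1}\alpha_iz^i/(1-\sum_j\beta_jz^j)$, and put

$$h_t(\boldsymbol\theta)=\frac{\alpha_0}{1-\sum_j\beta_j}+\sum_{j\ge1}\psi_j(\boldsymbol\theta)X_{t-j}^2 .$$

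Then $h_t(\boldsymbol\theta_0)=\sigma_t^2$. The observable version $\hat h_t$ is obtained by stopping the series at $j=t-1$.

Let $u\odot\boldsymbol\theta$ be the vector $\boldsymbol\theta$ with $\alpha_0,\dots,\alpha_p$ multiplied by $u$. Then $h_t(u\odot\boldsymbol\theta)=uh_t(\boldsymbol\theta)$, and likewise for $\hat h_t$. With

$$\mathbf G_t=h_t'(\boldsymbol\theta_0)/\sigma_t^2,\qquad\mathbf v=(\alpha_0^\circ,\dots,\alpha_p^\circ,0,\dots,0)^T,$$

it follows that $\mathbf v^T\mathbf G_t=1$.

The estimators are built in three steps. The first is least squares on the logarithmic scale, as in [15].

1. Minimize the sample variance of $\log(X_t^2/\hat h_t(\boldsymbol\theta))$, $t\le n$, over $\Theta$. Rescale a minimizer by $\odot$ so that its first coordinate is 1, and call the result $\check{\boldsymbol\theta}_n$.
2. Compute $\hat Y_t=X_t^2/\hat h_t(\check{\boldsymbol\theta}_n)$ for $\log^2n<t\le n$. Apply one of the estimators of Section 3.2 to these values, with result $T$.
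3. Put $\tilde{\boldsymbol\theta}_n=T\odot\check{\boldsymbol\theta}_n$.

The choices (I)–(IV) give $\tilde{\boldsymbol\theta}_n^{(k)}$, $\tilde{\boldsymbol\theta}_n^\omega$, $\tilde{\boldsymbol\theta}_n^g$ and $\tilde{\boldsymbol\theta}_n^*$.

4.2. *Limit distributions and optimal rates.*

THEOREM 4.1. *Let $\alpha\in(1,2)$ and $i\in\{0,\dots,p\}$. All estimators are based on $X_1,\dots,X_n$.*

(a) *For every $k\ge1$ and every model in $\mathcal M_\alpha$,*

$$x_n(\tilde{\boldsymbol\theta}_n^{(k)}-\boldsymbol\theta_0)\xrightarrow{d}W_k\mathbf v,$$

*where $W_k$ has mean zero and variance (2.6).*

(b) *No estimator $\tilde\alpha_{i,n}$ satisfies $x_n(\tilde\alpha_{i,n}-\alpha_i^\circ)\xrightarrow{P}0$ throughout $\mathcal M_\alpha$. If this convergence holds whenever $Z_1^2$ has a Pareto tail, then $x_n|\tilde\alpha_{i,n}-\alpha_i^\circ|$ explodes in some model of $\mathcal M_\alpha$ in which $Z_1$ has a smooth, positive, symmetric density and $P(Z_1^2>y)\sim cy^{-\alpha}$.*

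(c) *For every nondecreasing $\omega_n\to\infty$ and every model in $\mathcal M_\alpha$, we have $x_n(\tilde{\boldsymbol\theta}_n^\omega-\boldsymbol\theta_0)\xrightarrow{P}0$ outside an $\omega$-sparse set depending on the model.*

(d) *An estimator of $\alpha_i^\circ$ with error $o_P(1/x_n)$ in all models of $\mathcal M_\alpha$ with $Z_1^2$ distributed in $\mathcal F_\alpha(\mathcal B)$ exists if and only if $\mathcal B$ is dominated.*

(e) *Let $g$ be a gauge and consider the models in $\mathcal M_\alpha$ with $r_j=O(g_j)$. In each of them,*

$$\tilde{\boldsymbol\theta}_n^g-\boldsymbol\theta_0=O_P(v_n),\qquad\lim_{K\to\infty}\mathrm L\big(P(|\tilde{\boldsymbol\theta}_n^*-\boldsymbol\theta_0|>Kv_n)\big)=0 .$$

*For every estimator $\tilde\alpha_{i,n}$ there are such a model and $c>0$ with $\mathrm L(P(|\tilde\alpha_{i,n}-\alpha_i^\circ|>cv_n))>0$. If the error is $o_P(v_n)$ whenever $Z_1^2$ has a Pareto tail, then $|\tilde\alpha_{i,n}-\alpha_i^\circ|/v_n$ explodes in some such model.*

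We comment on the meaning of these statements for inference before giving the proof.

- The difficulty lies in the single direction $\mathbf v$. The $\beta_j^\circ$ and the ratios $\alpha_i^\circ/\alpha_0^\circ$ are estimated at rate $\sqrt n$; see Proposition 4.2.
- Changing one residual, the case $k=1$, already gives a limit with finite variance. By (a) and (b), the asymptotic variance can be pushed below any positive multiple of $\mathbf v\mathbf v^T$ throughout $\mathcal M_\alpha$, but not to zero.
- For standardized Student innovations with $\nu\in(2,4)$ degrees of freedom, the gauge $g_j=e^{-2j/\nu}$ gives $v_n\asymp n^{-\nu/(\nu+4)}$. For $\nu=3$ this is $n^{-3/7}$, compared with $n^{-1/3}$ for the QMLE.
- The unknown $a_n$ can be eliminated. By Theorem 3.1(a) and (4.2) below, $nT(\tilde\alpha_{i,n}^{(k)}/\alpha_i^\circ-1)/\hat Y_{(k+1)}$ converges in law to $W_k\Gamma_{k+1}^\gamma$. This limit depends only on $k$ and $\alpha$.

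The proof uses two propositions, which are established in Section 4.3.

PROPOSITION 4.2. *In every model of $\mathcal M_\alpha$, $\alpha_0^\circ\odot\check{\boldsymbol\theta}_n-\boldsymbol\theta_0=O_P(n^{-1/2})$. The values $\hat Y_t$, $\log^2n<t\le n$, satisfy A.2 with $Y_t=\alpha_0^\circ Z_t^2$.*

For the lower bounds, fix $\boldsymbol\theta_0$ satisfying C.2, C.3 and $\sum_{i\ge1}\alpha_i^\circ+\sum_j\beta_j^\circ<1$. Fix a smooth, positive, symmetric density with variance one which equals $c|z|^{-2\alpha-1}$ for large $|z|$. Let $F_0$ be the law of the square of a variable with this density, and define $F_\varepsilon$ as in Section 3.5.

*Model $\varepsilon$* has parameter $\mu_\varepsilon\odot\boldsymbol\theta_0$ and innovations $\pm(Y_t/\mu_\varepsilon)^{1/2}$. Here the $Y_t$ are i.i.d. with law $F_\varepsilon$, and the signs are fair and independent. We take $j_0$ so large that all these parameters lie in the interior of $\Theta$.

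PROPOSITION 4.3. *Every model $\varepsilon$ is stationary, and it belongs to $\mathcal M_\alpha$ if $\varepsilon_j\to0$. The laws $P_\varepsilon^n$ of $(X_1,\dots,X_n)$ satisfy B.1 and B.2.*

PROOF OF THEOREM 4.1. By Proposition 4.2, Theorem 3.1 applies to the $\hat Y_t$, with $\mu=\alpha_0^\circ$ and sample size $n'=n-\lfloor\log^2n\rfloor$. Moreover,

$$(4.2)\qquad \tilde{\boldsymbol\theta}_n-\boldsymbol\theta_0=(T/\alpha_0^\circ-1)\mathbf v+(1+|T|)\,O_P(n^{-1/2}).$$

We have $x_{n'}\sim x_n$. Also $v_{n'}\asymp v_n$, because $\ell_n-1\le\ell_{n'}\le\ell_n$ for large $n$. The map $n\mapsto n'$ is eventually at most two-to-one, and $n'\sim n$. So passing from $n'$ to $n$ preserves sparseness and the statement about logarithmic means. This proves (a), (c) and the positive statements in (d) and (e).

In model $\varepsilon$, the statistic $\tilde\alpha_{i,n}/\alpha_i^\circ$ is an estimator of $\mu_\varepsilon$. The squared innovations have the same remainder as $F_\varepsilon$, and their quantiles differ from those of $F_\varepsilon$ by a constant factor. Section 3.5 used only B.1 and B.2, which hold by Proposition 4.3. Its arguments and that of Corollary 3.3 therefore give (b) and the negative statements in (d) and (e). □

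4.3. *Verification of A.2, B.1 and B.2.* We use the following facts from Berkes, Horváth and Kokoszka [2]; see also Section 4 of [23]. They hold in every model of $\mathcal M_\alpha$, for every set $\Theta'\supset\Theta$ of the form (4.1).

(i) $\sup_{\Theta'}|\hat h_t-h_t|\le\xi\varrho^t$ a.s., for some $\varrho<1$ and a finite random variable $\xi$.

(ii) $\sup_{\Theta'}|h_t'|/h_t$ and $\sup_{\Theta'}\|h_t''\|/h_t$ have finite moments of all orders.

(iii) If $\boldsymbol\theta\in\Theta'$ and $h_0(\boldsymbol\theta)=\sigma_0^2$ a.s., then $\boldsymbol\theta=\boldsymbol\theta_0$. The matrix $E\mathbf G_0\mathbf G_0^T$ is nonsingular.

PROOF OF PROPOSITION 4.2. Put $\boldsymbol\theta_n=\alpha_0^\circ\odot\check{\boldsymbol\theta}_n$ and $\Delta=\boldsymbol\theta_n-\boldsymbol\theta_0$. The first coordinate of $\Delta$ is zero, and $\boldsymbol\theta_n$ stays in a fixed convex set $\Theta'$ of the form (4.1).

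Let $e_t=\log Z_t^2$, which has all moments by C.1, and let $l_t(\boldsymbol\theta)=\log(h_t(\boldsymbol\theta)/\sigma_t^2)$. Write $\mathrm{var}_n$ and $\mathrm{cov}_n$ for sample variances and covariances. By (i) and (ii), the criterion of step 1 equals $\mathrm{var}_n(e-l(\boldsymbol\theta))+O_P(1/n)$, uniformly on $\Theta'$. The criterion is invariant under $\odot$. Comparing its values at $\boldsymbol\theta_n$ and $\boldsymbol\theta_0$ gives

$$(4.3)\qquad \mathrm{var}_n\big(l(\boldsymbol\theta_n)\big)\le2\,\mathrm{cov}_n\big(e,l(\boldsymbol\theta_n)\big)+O_P(1/n).$$

The variable $e_t$ is independent of $l_t$. By the ergodic theorem for continuous random functions, $\mathrm{cov}_n(e,l(\boldsymbol\theta))\to0$ and $\mathrm{var}_n(l(\boldsymbol\theta))\to\mathrm{var}\,l_0(\boldsymbol\theta)$ a.s., uniformly on $\Theta'$. By (iii), the last variance vanishes only if $\boldsymbol\theta=u\odot\boldsymbol\theta_0$ for some $u$. Hence $\Delta\to0$ a.s.

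Taylor's formula gives $l_t(\boldsymbol\theta_n)=\Delta^T\mathbf G_t+\Delta^T\mathbf H_t(\boldsymbol\theta_n)\Delta$. Here $\mathbf H_t$ is stationary, continuous and independent of $e_t$, and its supremum has all moments. As before, $\mathrm{cov}_n(e,\mathbf H(\boldsymbol\theta))\to0$ uniformly. Further, $\mathrm{cov}_n(e,\mathbf G)=O_P(n^{-1/2})$, because $\sum_t\mathbf G_t(e_t-Ee_t)$ is a square integrable martingale transform. So (4.3) becomes

$$\Delta^T\mathrm{var}(\mathbf G_0)\Delta\le o_P(|\Delta|^2)+O_P(n^{-1/2})|\Delta|+O_P(1/n).$$

If $\mathbf u^T\mathbf G_0$ equals a constant $b$, then $(\mathbf u-b\mathbf v)^T\mathbf G_0=0$, and (iii) gives $\mathbf u=b\mathbf v$. The first coordinate of $\mathbf v$ is nonzero, while that of $\Delta$ is zero. Thus the left-hand side is at least $c|\Delta|^2$, and $\Delta=O_P(n^{-1/2})$.

Finally, $\hat Y_t/Y_t=\sigma_t^2/\hat h_t(\boldsymbol\theta_n)$, and so

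$$|\log(\hat Y_t/Y_t)|\le|\Delta|\sup_{\Theta'}|h_t'|/h_t+c\xi\varrho^t .$$

For $t>\log^2n$ this is A.2 with $\xi_t=1+\sup_{\Theta'}|h_t'|/h_t$. □

PROOF OF PROPOSITION 4.3. Realize all models with the same signs and with $Y_t=e^{V_\varepsilon(\eta_t)}$. In terms of $\tilde\sigma_t^2=\sigma_t^2/\mu_\varepsilon$, model $\varepsilon$ reads

$$(4.4)\qquad X_t^2=\tilde\sigma_t^2Y_t,\qquad\tilde\sigma_t^2=\alpha_0^\circ+\sum_{i=1}^p\alpha_i^\circ X_{t-i}^2+\sum_{j=1}^q\beta_j^\circ\tilde\sigma_{t-j}^2 .$$

Thus $\varepsilon$ enters only through the law of $Y_t$. Iteration expresses the stationary solution as a series of products of the $Y_t$ with nonnegative coefficients [6]. For $\varepsilon=0$ the series has finite mean. Since $V_\varepsilon\le V_0$, it converges for every $\varepsilon$. The innovation density is smooth, positive and symmetric. Conditions C.1–C.3 are clear.

Let $\mathbf S_\varepsilon=(X_0^2,\dots,X_{1-p}^2,\tilde\sigma_0^2,\dots,\tilde\sigma_{1-q}^2)$ be the initial state. Let $\mathbf S^J$ be obtained from $\mathbf S_0$ by deleting all terms of the series that contain a factor $Y_t$ with $\eta_t>J$. Then $\mathbf S^J\uparrow\mathbf S_0$ a.s.

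If $\varepsilon$ and $\varepsilon'$ agree below $J$, the undeleted terms are the same in $\mathbf S_\varepsilon$ and $\mathbf S_{\varepsilon'}$. The other terms are bounded by those of $\mathbf S_0$. Hence

$$(4.5)\qquad |\mathbf S_\varepsilon-\mathbf S_{\varepsilon'}|\le|\mathbf S_0-\mathbf S^J| .$$

Let $Q_{\varepsilon,\mathbf s}^n$ be the law of $(X_1,\dots,X_n)$ when (4.4) is started from the state $\mathbf s$. Along a common path of observations, the values of $\tilde\sigma_t^2$ computed from two states $\mathbf s,\mathbf s'$ differ by at most $c\varrho^t|\mathbf s-\mathbf s'|$ for some $\varrho<1$, because $\sum_j\beta_j^\circ<1$. Both values are at least $\alpha_0^\circ$.

Given the past, $\log X_t^2$ is the translate of $\log Y_t$ by $\log\tilde\sigma_t^2$. The density of $\log Y_t$ has bounded variation, uniformly in $\varepsilon$. Indeed, on the perturbed range it is an exponential density multiplied by a function which is uniformly bounded together with its derivative. So the two conditional laws of $X_t$ are at total variation distance at most $c\varrho^t|\mathbf s-\mathbf s'|$. Summation over $t$ gives

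$$(4.6)\qquad |Q_{\varepsilon,\mathbf s}^n(A)-Q_{\varepsilon,\mathbf s'}^n(A)|\le c|\mathbf s-\mathbf s'|\qquad\text{for all }n,\ \varepsilon,\ A .$$

Put $\rho_J=E\min(1,c|\mathbf S_0-\mathbf S^J|)$, which tends to zero. By (4.5) and (4.6),

$$(4.7)\qquad |EQ_{\varepsilon,\mathbf S_{\varepsilon'}}^n(A)-P_\varepsilon^n(A)|\le\rho_J .$$

For fixed $\mathbf s$, the data are a function of the signs and of $Y_1,\dots,Y_n$, and this function does not depend on $\varepsilon$. Therefore the laws $Q_{\varepsilon,\mathbf s}^n$ satisfy B.1 and B.2 with $\rho_J=0$. Now put $\mathbf s=\mathbf S_{\varepsilon'}$ and take expectations, using Jensen's inequality for B.2. Together with (4.7), this yields B.1 and B.2 for $P_\varepsilon^n$. □
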